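# Removing variables from square factorizations for semidefinite programs without creating local optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The substitution $X=RR^\top$ with a square matrix $R$ turns a semidefinite optimization problem (SDP) into a nonlinear model whose local optima are all global. The model has $n(n-1)/2$ redundant variables. Taking $R$ triangular, as in Yamakawa, Ikegami, Fukuda and Yamashita (2021), removes all of them but creates new local optima. We ask how many variables can be removed by linear restrictions on $R$ without this side effect. For SDPs, and for all convex problems, the answer is of order $n^2$: a $k\times k$ corner of $R$ can be made symmetric if and only if $2k\le n+1$. On the other hand, the whole redundancy can never be removed, and any repair of the triangular model needs at least $\lfloor n^2/4\rfloor$ additional variables. If nonconvex objective functions are allowed, then for every $n\ge 9$ the answer is exactly the Radon–Hurwitz number $\rho(n)\le 2\log_2n+2$, and we determine all admissible restrictions.

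## 1 Introduction

We study nonlinear optimization models for the semidefinite optimization problem

$$
(\mathrm{SDP})\qquad \underset{X\in\mathbb S^n}{\text{Minimize}}\ \ \langle C,X\rangle\quad\text{subject to}\quad \mathcal A(X)=b,\ \ X\succeq O.
$$

Here $\mathbb S^n$ is the space of real symmetric matrices of order $n$, and the data are $C\in\mathbb S^n$, $b\in\mathbb R^m$, and a linear operator $\mathcal A\colon\mathbb S^n\to\mathbb R^m$.

Burer and Monteiro [7, 8] eliminated the semidefinite constraint by writing $X=RR^\top$ with $R\in\mathbb R^{n\times r}$. If $r<n$, the resulting model can have nonglobal local optima, even for max-cut problems with $r=n/2$ [14]. If $r=n$, it has none, whatever the data are. The square factorization also preserves local optima for arbitrary objective functions [11], and it is used as a slack variable in nonlinear semidefinite programming [9]. However, it has $n^2$ variables instead of $n(n+1)/2$.

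Two ways of removing the surplus are in use. One is to take $R$ lower triangular. This was done for max-cut problems in [6], and Yamakawa, Ikegami, Fukuda and Yamashita [15] proposed it for general SDPs and general $r$ in order to obtain fewer variables and strict local optima. The other is to take $R$ symmetric [12]. Neither preserves local optima. Ding and Wright [9] showed this for symmetric factors, and Example 1 below shows it for triangular ones.

These two models and the unrestricted one are instances of

$$
(\mathrm{NSDP}_V)\qquad \underset{R\in V}{\text{Minimize}}\ \ \langle C,RR^\top\rangle\quad\text{subject to}\quad \mathcal A(RR^\top)=b,
$$

where $V$ is a linear subspace of $\mathbb R^{n\times n}$. We ask how small $V$ can be if it is to create no local optima. We call $V$ *exact* if it creates none for SDPs, and *faithful* if it creates none for any smooth objective function. Precise definitions are in Section 2. Levin, Kileel and Boumal [11] proved that a parametrization preserves local optima for all objective functions if and only if it is an open map. To our knowledge, however, no proper subspace was known to be exact or faithful. Our results are the following.

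1. The matrices whose leading $k\times k$ block is symmetric form an exact subspace if and only if $2k\le n+1$ (Theorem 1). This gives an exact model with about $\frac78n^2$ variables which, after a reordering of columns, contains the triangular model.
2. For $n\geq 2$, no subspace of dimension $n(n+1)/2$ is exact. An exact subspace containing the triangular or the symmetric matrices has dimension at least $n(n+1)/2+\lfloor n^2/4\rfloor\ge\frac34n^2$ (Theorem 2).
3. For $n\notin\{1,2,4,7,8\}$, a subspace $V$ is faithful if and only if every nonzero matrix in $V^\perp$ is nonsingular. Hence the least dimension of a faithful subspace is $n^2-\rho(n)$, where $\rho$ is the Radon–Hurwitz function (Theorem 3).

Thus convexity changes the number of removable variables from $O(\log n)$ to $\Theta(n^2)$. We do not determine the best constant in the latter, nor the faithful subspaces for $n=4,7,8$.

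Section 2 contains the definitions and the known results that we need. Section 3 presents the new exact model, and Section 4 proves the lower bounds. Faithful subspaces are classified in Section 5. Section 6 closes with some open questions.

We use the following notation. The sets of positive semidefinite, skew-symmetric and lower triangular matrices of order $n$ are $\mathbb S^n_+$, $\mathbb K^n$ and $\mathbb L^n$. We set $\langle P,Q\rangle:=\operatorname{tr}(P^\top Q)$, and $V^\perp$ is the orthogonal complement for this inner product. The range and the operator norm of $M$ are $\operatorname{ran}M$ and $\|M\|_2$, and $e_1,\dots,e_n$ is the standard basis. For a subspace $V\subset\mathbb R^{n\times n}$, a subspace $U\subset\mathbb R^n$, and $X\in\mathbb S^n$, we put

$$
V(U):=\{R\in V:\operatorname{ran}R\subset U\},\qquad \mathcal F(X):=\{R\in V: RR^\top=X\}.
$$

A zero of a smooth map is *regular* if the derivative there is surjective.

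## 2 Preliminaries

We first express the preservation of local optima as a lifting property. We then state the facts on quadratic maps and matrix spaces that are used later.

### 2.1 Exact and faithful subspaces

**Definition 1.** A subspace $V\subset\mathbb R^{n\times n}$ is *complete* if $\mathcal F(X)\neq\emptyset$ for all $X\in\mathbb S^n_+$. A complete subspace $V$ is

- *exact* if, for all data such that (SDP) has a unique optimal solution $X^*$, every local optimum $R$ of $(\mathrm{NSDP}_V)$ satisfies $RR^\top=X^*$;
- *faithful* if, for every smooth function $f$ and every local minimizer $R$ of $R\mapsto f(RR^\top)$ on $V$, the matrix $RR^\top$ is a local minimizer of $f$ on $\mathbb S^n_+$.

Completeness says that $V$ meets every orbit of the orthogonal group acting from the right. Such subspaces are called universal in [4]. Both $\mathbb L^n$ and $\mathbb S^n$ are complete.

**Example 1.** Let $n=2$, and minimize $[X]_{22}$ subject to $[X]_{12}=0$, $\operatorname{tr}X=1$ and $X\succeq O$. The unique solution is $e_1e_1^\top$. For $R\in\mathbb L^2$, the first constraint reads $[R]_{11}[R]_{21}=0$. Every feasible $R$ near $e_2e_1^\top$ therefore has $[R]_{11}=0$ and objective value $1$. So $e_2e_1^\top$ is a nonglobal local optimum. In particular, Proposition 4 of [15] does not hold without further assumptions.

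The next lemma is standard; compare [8].

**Lemma 1.** *Let $R\in\mathbb R^{p\times q}$. After passing to a subsequence, the following statements hold.*

(i) *If $X_\nu\in\mathbb S^p_+$, $\operatorname{rank}X_\nu\le q$ and $X_\nu\to RR^\top$, then $X_\nu=R_\nu R_\nu^\top$ with $R_\nu\to R$.*

(ii) *If $R_\nu\to R$ and $R_\nu R_\nu^\top=RR^\top$, then $R_\nu=RQ_\nu$ with orthogonal $Q_\nu\to I$.*

*Proof.* Two $p\times q$ factors of the same matrix differ by an orthogonal matrix on the right. In (i), arbitrary factors of $X_\nu$ are bounded, so a subsequence converges to some $RQ$. Multiply them by $Q^\top$. In (ii), write $R_\nu=RQ_\nu$ and assume $Q_\nu\to Q$. Then $RQ=R$, and we replace $Q_\nu$ with $Q^\top Q_\nu$. ∎

**Proposition 1.** *A subspace $V$ is exact if and only if it has the following property.*

> **(L)** For all $R\in V$ and $Y\in\mathbb S^n_+$, there exist $t_\nu\downarrow0$ and $R_\nu\in\mathcal F(RR^\top+t_\nu Y)$ such that $R_\nu\to R$.

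*In this case, let $f$ be any convex function on a convex set $\mathcal X\subset\mathbb S^n_+$. Then every local minimizer of $f(RR^\top)$ on $\{R\in V:RR^\top\in\mathcal X\}$ gives a global minimizer of $f$ on $\mathcal X$.*

*Proof.* Write $X=RR^\top$. Assume (L). The case $R=O$ shows that $V$ is complete. If $X,Y\in\mathcal X$ and $f(Y)<f(X)$, then $R_\nu/\sqrt{1+t_\nu}$ is a factor of a strict convex combination of $X$ and $Y$. These points are feasible, have smaller values, and converge to $R$. This proves the last assertion, and hence exactness.

Conversely, let $V$ be exact. If $X=O$, or if $Y$ is a multiple of $X$, then (L) follows from completeness and scaling. Otherwise we may assume $\operatorname{tr}Y=\operatorname{tr}X$. Consider the SDP with $C=X-Y$ whose equality constraints describe the line $\{X+s(Y-X):s\in\mathbb R\}$. Its feasible set is a compact segment containing $X$ and $Y$, and its objective function is strictly decreasing in $s$. So it has a unique solution, which is not $X$. Thus $R$ is not a local optimum, and there are factors of $X+s_\nu(Y-X)$ in $V$ that converge to $R$, with $s_\nu\downarrow0$. Dividing them by $\sqrt{1-s_\nu}$ gives (L). ∎

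**Proposition 2** [11, Theorem 2.3]. *A complete subspace $V$ is faithful if and only if $R\mapsto RR^\top$ is an open map from $V$ to $\mathbb S^n_+$.*

Openness implies (L), so faithful subspaces are exact. It also shows that they preserve local optima under arbitrary constraints on $X$.

### 2.2 Known facts on quadratic maps and matrix spaces

Write $n=2^{4a+c}u$ with $u$ odd and $0\le c\le3$. The *Radon–Hurwitz number* is $\rho(n):=8a+2^c$.

**Proposition 3** [1, 2]. *The largest dimension of a subspace of $\mathbb R^{n\times n}$ whose nonzero elements are all nonsingular is $\rho(n)$.*

**Proposition 4** [1, Theorem 7.4]. *Let $\gamma$ be the tautological line bundle over $\mathbb{RP}^d$. The order of $[\gamma]-1$ in $\widetilde{KO}(\mathbb{RP}^d)$ is $2^{\phi(d)}$, where $\phi(d)$ is the number of integers in $[1,d]$ congruent to $0$, $1$, $2$ or $4$ modulo $8$.*

**Proposition 5** [3, Lemma 20.8]. *Let $q\colon\mathbb R^p\to\mathbb R^d$ be a homogeneous quadratic map. If the quadratic form $\langle\mu,q(\cdot)\rangle$ has at least $d$ negative eigenvalues for every $\mu\ne0$, then $q$ has a regular zero.*

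## 3 A new exact model for SDP

For $1\le k\le n$, we define

$$
\mathbb V_k:=\{R\in\mathbb R^{n\times n}:[R]_{ij}=[R]_{ji}\ \text{ for all } i,j\le k\}.
$$

This subspace has dimension $n^2-k(k-1)/2$, and it is complete because it contains $\mathbb S^n$.

We call a symmetric matrix $S$ *separated* if $\lambda+\mu\ne0$ for all its eigenvalues $\lambda,\mu$, including $\lambda=\mu$. This is the eigenvalue condition of [9] together with nonsingularity. It makes $\Omega\mapsto S\Omega+\Omega S$ invertible on the skew-symmetric matrices. The next lemma restores symmetry by a small rotation, even when some rows tend to zero. Empty blocks are allowed.

**Lemma 2.** *Let $S$ and $\Delta$ be separated, let $\varepsilon_\nu\to0$, and let*

$$
A_\nu=\begin{bmatrix}A'_\nu\\ \varepsilon_\nu A''_\nu\\ O\end{bmatrix}\in\mathbb R^{k\times k},\qquad 
\widetilde A_\nu:=\begin{bmatrix}A'_\nu\\ A''_\nu\end{bmatrix}\to\begin{bmatrix}S&O&O\\ M&\Delta&O\end{bmatrix}.
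$$

*Then there are orthogonal matrices $H_\nu\to I$ such that $A_\nu H_\nu$ is symmetric for all large $\nu$.*

*Proof.* Let $\Omega\in\mathbb K^k$ have blocks $\Omega_{ij}$ with $\Omega_{33}=O$, and denote the blocks of $\widetilde A_\nu e^\Omega$ by $G_{ij}$. The matrix $A_\nu e^\Omega$ is symmetric if

$$
G_{11}-G_{11}^\top,\qquad G_{12}-\varepsilon_\nu G_{21}^\top,\qquad G_{13},\qquad G_{22}-G_{22}^\top,\qquad G_{23}
$$

all vanish. At the limiting values of $\widetilde A_\nu$ and $\varepsilon_\nu$, they vanish for $\Omega=O$, and their derivatives with respect to $\Omega$ are

$$
S\Omega_{11}+\Omega_{11}S,\quad S\Omega_{12},\quad S\Omega_{13},\quad \Delta\Omega_{22}+\Omega_{22}\Delta+M\Omega_{12}-(M\Omega_{12})^\top,\quad \Delta\Omega_{23}+M\Omega_{13}.
$$

This linear map is block triangular with invertible diagonal blocks. The implicit function theorem gives solutions $\Omega_\nu\to O$, and we set $H_\nu:=e^{\Omega_\nu}$. ∎

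**Theorem 1.** *The subspace $\mathbb V_k$ is exact if and only if $2k\le n+1$.*

*Proof.* Suppose first that $2k\le n+1$. We verify (L) for $R\in\mathbb V_k$ and $Y\succeq O$. Put $X:=RR^\top$. The points of $\mathcal F(X)$ at which (L) holds for this $Y$ form a closed set. We may therefore replace $R$ with arbitrarily close points of $\mathcal F(X)$, which we do in Steps 1 and 2.

Conjugation by $\operatorname{diag}(H,I)$, with $H$ orthogonal of order $k$, preserves $\mathbb V_k$. So we may assume that the first $\ell$ rows of $R$ are linearly independent and the next $k-\ell$ rows vanish. By symmetry, the first $\ell$ rows form a matrix

$$
T=[\,S\ \ O\ \ B\,],\qquad S\in\mathbb S^\ell,\quad B\in\mathbb R^{\ell\times(n-k)},\quad G:=S^2+BB^\top\succ O.
$$

*Step 1: we may assume that $S$ is separated.* For small $\varepsilon>0$, define

$$
S_\varepsilon:=\begin{cases}S+\varepsilon I&\text{if }BB^\top\succ O,\\ (S+\varepsilon I)/\|G^{-1/2}(S+\varepsilon I)\|_2&\text{otherwise.}\end{cases}
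$$

This matrix is separated. In the second case, $G^{-1/2}S^2G^{-1/2}=I-G^{-1/2}BB^\top G^{-1/2}$ has norm one. Hence $S_\varepsilon\to S$ in both cases.

Moreover, $G-S_\varepsilon^2$ is positive semidefinite of rank at most $n-k$. In the first case, it is positive definite and $\ell\le n-k$. In the second case, it is positive semidefinite and singular by the normalization, and $\ell-1\le k-1\le n-k$.

By Lemma 1(i), along a sequence $\varepsilon\downarrow0$ there are $B_\varepsilon\to B$ with $S_\varepsilon^2+B_\varepsilon B_\varepsilon^\top=G$. By Lemma 1(ii), $[\,S_\varepsilon\ O\ B_\varepsilon\,]=TQ_\varepsilon$ with orthogonal $Q_\varepsilon\to I$. We replace $R$ with $RQ_\varepsilon\in\mathcal F(X)$.

*Step 2: we put $\ker R$ in general position.* Let $E:=[e_{\ell+1}\cdots e_k]$, and let $P$ be the orthogonal projector onto $\ker R$. Both $\operatorname{ran}E$ and $\ker R$ lie in $\ker T$. Since $R$ is square and has $k-\ell$ zero rows, $\dim\ker R\ge k-\ell$. Hence an arbitrarily small rotation of $\ker T$ moves $\ker R$ to a subspace that is orthogonal to no nonzero vector of $\operatorname{ran}E$. Extend this rotation by the identity on $(\ker T)^\perp$, and apply it to the rows of $R$. This changes neither $X$ nor the first $k$ rows. So we may assume

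$$
\Gamma:=E^\top PE\succ O.
$$

*Step 3: construction of the factors.* Lemma 1(i) gives $t_\nu\downarrow0$ and unrestricted matrices $R_\nu\to R$ with $R_\nu R_\nu^\top=X+t_\nu Y$. Since $E^\top X=O$, the matrices $D_\nu:=E^\top R_\nu/\sqrt{t_\nu}$ satisfy

$$
D_\nu D_\nu^\top=E^\top YE=:Y_0,\qquad D_\nu R_\nu^\top=\sqrt{t_\nu}\,E^\top Y.
$$

Along a subsequence, $D_\nu\to D$, where $DD^\top=Y_0$ and the rows of $D$ lie in $\ker R$. Define

$$
\Lambda:=\Gamma^{1/2}(\Gamma^{-1/2}Y_0\Gamma^{-1/2})^{1/2}\Gamma^{1/2}\succeq O,\qquad D':=\Lambda\Gamma^{-1}E^\top P.
$$

The rows of $D'$ lie in $\ker R$, and we have $D'D'^\top=\Lambda\Gamma^{-1}\Lambda=Y_0$ and $D'E=\Lambda$. Thus $D'=DQ$ for an orthogonal $Q$ that is the identity on $(\ker R)^\perp$. Since $RQ=R$, we may replace $R_\nu$ with $R_\nu Q$. Then $D_\nu E\to\Lambda$.

After an orthogonal change of basis in $\operatorname{ran}E$, we have $\Lambda=\operatorname{diag}(\Delta,O)$ with $\Delta\succ O$. Because $\ker\Lambda=\ker Y_0$, the rows of $R_\nu$ corresponding to the zero block vanish. So the leading $k\times k$ block of $R_\nu$ satisfies the assumptions of Lemma 2 with $\varepsilon_\nu=\sqrt{t_\nu}$. The matrices $R_\nu\operatorname{diag}(H_\nu,I)$ belong to $\mathcal F(X+t_\nu Y)$ and converge to $R$. This proves (L).

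Next, suppose that $2k\ge n+2$. Let the first $k$ rows of $R$ be $[\,S\ B\,]$, where

$$
S=\begin{bmatrix}\Sigma&O\\O&O\end{bmatrix},\qquad B=\begin{bmatrix}O\\ I_{n-k}\end{bmatrix},\qquad \Sigma=\operatorname{diag}(1,-1,1,\dots,1)\in\mathbb S^{2k-n},
$$

and let its other rows vanish. Assume that (L) holds for $Y=yy^\top$ with $y=e_1+e_2$. Regard $y$ as a vector of $\mathbb R^k$. The first $k$ rows $[\,S_\nu\ B_\nu\,]$ of $R_\nu$ satisfy

$$
S_\nu^2=I+t_\nu yy^\top-B_\nu B_\nu^\top,
$$

so $S_\nu$ commutes with $t_\nu yy^\top-B_\nu B_\nu^\top$. If $P_\nu$ is the orthogonal projector onto $\ker B_\nu^\top$, it follows that

$$
P_\nu(S_\nu yy^\top-yy^\top S_\nu)P_\nu=O.
$$

Since $B$ has full column rank, $P_\nu\to\operatorname{diag}(I_{2k-n},O)$. The $(1,2)$-entry of the left-hand side then tends to $2$, a contradiction. ∎

**Remark 1.** Let $J$ be the permutation matrix that reverses the order of columns. The subspaces $\mathbb V_k$ and $\mathbb V_kJ$ give the same model. If $L\in\mathbb L^n$, then $[LJ]_{ij}=0$ for $i+j\le n$. Hence $\mathbb L^n\subset\mathbb V_kJ$ when $2k\le n+1$. Taking $k=\lceil n/2\rceil$, we obtain an exact enlargement of the triangular model with at most $\frac78n^2+\frac14n$ variables.

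## 4 Lower bounds for exact models

We write $W:=V^\perp$. For a subspace $U\subset\mathbb R^n$, let $\mathbb S(U)$ be the space of symmetric matrices with range in $U$. We measure the redundancy of $V$ over $U$ by

$$
g(U):=\dim V(U)-\dim\mathbb S(U).
$$

Let $F=U^\perp$ and $d=\dim F$. The orthogonal complement of $V(U)$ is $W+\{N:\operatorname{ran}N\subset F\}$. Hence $\dim V(U)=\dim V-nd+\dim W(F)$, that is,

$$
\dim W(F)=\frac{d(d-1)}2+g(F^\perp)-g(\mathbb R^n).\tag{1}
$$

**Lemma 3.** *Let $V$ be exact. Then $\dim\mathcal F(X)\le g(U)$ for every positive semidefinite $X\in\mathbb S(U)$. Moreover, $0\le g(U_0)\le g(U)$ whenever $U_0\subset U$.*

*Proof.* We use the dimension theory of semialgebraic sets [5, Sections 2.8 and 9.3]. The sets $\mathcal F(X')$ with $X'\in\mathbb S(U)$ are the fibers of a polynomial map $V(U)\to\mathbb S(U)$. So there is a nonzero polynomial $\pi$ on $\mathbb S(U)$ such that $\pi(X')\ne0$ implies $\dim\mathcal F(X')\le g(U)$. Choose a positive semidefinite $Y\in\mathbb S(U)$ with $\pi(X+Y)\ne0$. Then $\pi(X+tY)\neq0$ on some interval $(0,t_0)$, and

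$$
\mathcal Z:=\{(R,t):0<t<t_0,\ R\in\mathcal F(X+tY)\}
$$

has dimension at most $g(U)+1$. By (L), $\mathcal F(X)\times\{0\}$ is contained in $\overline{\mathcal Z}\setminus\mathcal Z$, whose dimension is smaller than that of $\mathcal Z$. This proves the first assertion.

Some nonempty fiber of $V(U_0)\to\mathbb S(U_0)$ has dimension at least $g(U_0)$. Therefore $g(U_0)\le g(U)$. Finally, $g(\{0\})=0$. ∎

The next lemma is the main step toward both Theorem 2 and Theorem 3. The use of Proposition 4 at its end follows a standard method for spaces of matrices of constant rank; see [10, 13].

**Lemma 4.** *Let $V\neq\mathbb R^{n\times n}$ be exact, and suppose that $\dim V(U)$ depends only on $\dim U$. Let $s$ be the least rank of a nonzero matrix in $W$. Then $s\ge3$. If $s<n$, then $\dim W=n\in\{4,7,8\}$.*

*Proof.* By (1), the number $w_d:=\dim W(F)$ depends only on $d=\dim F$. By (1) and Lemma 3,

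$$
w_{d+1}\le w_d+d.\tag{2}
$$

In particular, $w_1=0$ and $s\ge2$.

*Step 1: the rows of all matrices in $W(F)$ lie in a common subspace of dimension $\dim F$.* Put $U:=F^\perp$. By completeness, there is $R\in V$ with $\operatorname{ran}R=U$. Fix $G\in\mathbb R^{n\times n}$, and consider

$$
\{R':\operatorname{ran}R'\subset U,\ (I+tG)R'\in V\}.
$$

This space is the kernel of a linear map that depends continuously on $t$. For small $t$, it has the constant dimension $\dim V((I+tG)U)$. So it contains matrices $R_t$ with $R_t\to R$ as $t\to0$. For $N\in W(F)$, we have $\langle N,R_t\rangle=0$ and $\langle N,(I+tG)R_t\rangle=0$. Subtracting, dividing by $t$ and letting $t\to0$ gives $\langle N,GR\rangle=0$. Since $G$ is arbitrary, $NR^\top=O$. Thus the rows of $N$ lie in $\ker R$.

*Step 2: if $\dim F=s+1$, then $w_s=1$, $\dim W(F)=s+1$, and all nonzero matrices in $W(F)$ have rank $s$.* Consider first any $F$ with $\dim F>s$. The spaces $W(F_0)$, where $F_0\subset F$ and $\dim F_0=s$, form a smooth vector bundle of rank $w_s\geq 1$ over the Grassmannian $\operatorname{Gr}(s,F)$. Let $\mathcal P_F$ be the associated projective bundle. A nonzero $N\in W(F_0)$ has range exactly $F_0$, and the range depends smoothly on a matrix of rank $s$. So the natural map

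$$
\mathcal P_F\to\mathbb P(W(F))\tag{3}
$$

is an injective immersion.

Now let $\dim F=s+1$. The closed manifold $\mathcal P_F$ has dimension $s+w_s-1$. By (2), the target has at most this dimension. Hence (3) is a diffeomorphism. Comparing the sums of the mod 2 Betti numbers by the Leray–Hirsch theorem gives $(s+1)w_s=s+w_s$. Thus $w_s=1$, and the other two claims follow.

*Step 3: $s\ne2$.* Suppose that $s=2$. We claim that

$$
W\supset\{\Omega K^\top:\Omega\in\mathbb K^n\}\quad\text{for some nonsingular }K.\tag{4}
$$

This is clear if $n=2$. Let $n\ge3$ and $\dim F=3$. By Steps 1 and 2, after choosing orthonormal bases, $W(F)$ is a three-dimensional space of $3\times3$ matrices whose nonzero elements have rank two. Their adjugates have rank one. By unique factorization of polynomials,

$$
\operatorname{adj}N=v(N)x(N)^\top,
$$

where $v$ and $x$ are homogeneous polynomial vectors whose degrees add up to two. For $N\ne O$, they span $\ker N$ and $\ker N^\top$, respectively.

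The vector $x$ is not constant, because every plane in $F$ is the range of some $N$. Suppose that $v$ were constant, and extend it to a basis $v,v_1,v_2$. Then $N\mapsto N(\alpha v_1+\beta v_2)$ would be a bijection from $W(F)$ to $F$ for all $(\alpha,\beta)\ne0$. This is impossible, since its determinant is a real cubic form in $(\alpha,\beta)$. So $x$ and $v$ are linear bijections, and $v=Mx$ for a nonsingular $M$.

Polarizing $x(N)^\top N=0$ gives $x(N)^\top N'+x(N')^\top N=0$. Multiplying by $v(N)$ yields $x(N)^\top N'Mx(N)=0$ for all $N,N'\in W(F)$. Hence $W(F)M=\mathbb K^3$. In the original coordinates, there is thus an injective linear map $K_F\colon F\to\mathbb R^n$ such that

$$
y(K_Fz)^\top-z(K_Fy)^\top\in W\qquad(y,z\in F).\tag{5}
$$

For $j\ge2$, the line $W(\operatorname{span}\{e_1,e_j\})$ is spanned by a matrix $e_1a_j^\top-e_jb_j^\top$. Apply (5) to $F=\operatorname{span}\{e_1,e_i,e_j\}$. It shows that $b_i$ and $b_j$ are nonzero multiples of $K_Fe_1$. So we can normalize all the $b_j$ to be one vector $a_1\ne0$. Up to a common scalar, $K_F$ then sends $e_1,e_i,e_j$ to $a_1,a_i,a_j$. Hence $e_ia_j^\top-e_ja_i^\top\in W$, which is the inclusion in (4) with $K=[a_1\cdots a_n]$. If $Kz=0$ for some $z\ne0$, then $(ze_1^\top-e_1z^\top)K^\top=za_1^\top$ is a matrix of rank one in $W$. So $K$ is nonsingular, and (4) is proved.

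By (4), $V\subset\{R:RK\in\mathbb S^n\}=K^\top\mathbb S^n$. Equality holds because $g(\mathbb R^n)\ge0$. Property (L) is preserved under left multiplication by a nonsingular matrix, so $\mathbb S^n=\mathbb V_n$ is exact. This contradicts Theorem 1.

*Step 4: the case $3\le s<n$.* Suppose that $n\ge s+2$, and take $\dim F=s+2$. By (2) and Step 2, $w_{s+2}\le2s+2$. So (3) immerses the $2s$-dimensional manifold $\operatorname{Gr}(s,F)$ in $\mathbb{RP}^{2s+1}$. Its double cover, the oriented Grassmannian, is the smooth complex quadric $\mathcal Q\subset\mathbb{CP}^{s+1}$, which is simply connected. Hence $\mathcal Q$ immerses in the sphere $S^{2s+1}$ with trivial normal line bundle, and its tangent bundle is stably trivial. However, its total Pontryagin class is

$$
(1+\eta^2)^{s+2}(1+4\eta^2)^{-1}=1+(s-2)\eta^2+\cdots,
$$

where $\eta$ is the hyperplane class, and $\eta^2\ne0$ in real cohomology. This contradiction shows that $n=s+1\ge4$.

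By Step 2, $\dim W=n$ and all nonzero matrices in $W$ have rank $n-1$. Over $\mathbb P(W)=\mathbb{RP}^{n-1}$, the map $N\otimes z\mapsto Nz$ from $\gamma\otimes\mathbb R^n$ to the trivial bundle $\mathbb R^n$ therefore has line bundles as its kernel and cokernel. Each of them is trivial or isomorphic to $\gamma$. Thus $n([\gamma]-1)$ equals $0$ or $\pm([\gamma]-1)$. By Proposition 4, $2^{\phi(n-1)}$ divides one of $n-1$, $n$ and $n+1$. This fails for $n=5,6$, where $2^{\phi(n-1)}=8$. It also fails for $n\ge9$, where $2^{\phi(n-1)}\ge2^{(n-2)/2}>n+1$. Hence $n\in\{4,7,8\}$. ∎

**Theorem 2.** *Let $n\ge2$, and let $V$ be exact. Then $\dim V>n(n+1)/2$. If $V$ contains $\mathbb L^n$ or $\mathbb S^n$, then*

$$
\dim V\ge\frac{n(n+1)}2+\Big\lfloor\frac{n^2}4\Big\rfloor.
$$

*Proof.* Suppose that $g(\mathbb R^n)\le0$. Lemma 3 gives $g(U)=0$ for all $U$, so Lemma 4 applies. But (1) gives $\dim W(F)=1$ for every plane $F$, which contradicts $s\ge3$.

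Let $d=\lfloor n/2\rfloor$, so that $d(n-d)=\lfloor n^2/4\rfloor$. If $V\supset\mathbb L^n$, let $U$ be spanned by the last $d$ standard basis vectors. Then $\dim\mathbb L^n(U)=d(n-d)+d(d+1)/2$, and Lemma 3 yields $g(\mathbb R^n)\ge g(U)\ge d(n-d)$.

If $V\supset\mathbb S^n$, then $\mathcal F(I)$ contains $I-2P$ for every orthogonal projector $P$ of rank $d$. Hence $g(\mathbb R^n)\ge\dim\mathcal F(I)\ge d(n-d)$. ∎

**Remark 2.** One motivation in [15] was to make optimal factors isolated. By Theorem 2 and Sard's theorem, if $V$ is exact and $n\ge2$, then $\mathcal F(X)$ has no isolated point for almost every $X\succ O$. Thus no linear restriction can both isolate the factors of generic matrices and be exact.

## 5 Models for general objective functions

We first construct faithful subspaces. The following count provides the negative eigenvalues required by Proposition 5.

**Lemma 5.** *Let $n\ge3$, and let $\lambda_1\ge\dots\ge\lambda_n$ be real numbers, not all zero, whose sum is zero. Then $\lambda_i+\lambda_j>0$ for at least $\max\{1,n-3\}$ pairs $i<j$.*

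*Proof.* The sums $\lambda_i+\lambda_j$ add up to zero. Since $n\ge3$, they do not all vanish, so one of them is positive.

Let $p$ be the number of indices $i$ with $\lambda_i\le-\lambda_1$. There are $n-1-p$ positive pairs containing the index $1$, which suffices if $p\le2$. In general, the positive entries add up to at least $p\lambda_1$, so there are at least $p$ of them. If $p\ge3$, this gives $(p-1)(p-2)/2\ge p-2$ further positive pairs. ∎

**Proposition 6.** *Let $n\ge3$. Suppose that all nonzero matrices in $W=V^\perp$ are nonsingular and that $c:=\dim W\le\max\{1,n-3\}$. Then $V$ is faithful.*

*Proof.* Fix $R\in V\setminus\{O\}$. Let $\Pi$ be the orthogonal projector onto $W$, and define

$$
h\colon\mathbb K^n\to W,\qquad h(\Omega):=\Pi(Re^\Omega).
$$

We claim that $h$ has regular zeros arbitrarily close to $O$. We have $h(O)=O$, and the derivative there is $\Omega\mapsto\Pi(R\Omega)$. The orthogonal complement of its image in $W$ is

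$$
W_0:=\{N\in W:N^\top R\in\mathbb S^n\}.
$$

If $W_0=\{O\}$, the claim holds. Otherwise, let $d:=\dim W_0$, and let $\mathcal K$ be the kernel of the derivative. It has codimension $c-d$ in $\mathbb K^n$.

Take $N\in W_0\setminus\{O\}$. The symmetric matrix $N^\top R$ has trace zero, and it is nonzero because $N$ is nonsingular. In an orthonormal basis of its eigenvectors, with eigenvalues $\lambda_i$, we have

$$
\langle N,R\Omega^2\rangle=-\sum_{i<j}(\lambda_i+\lambda_j)[\Omega]_{ij}^2.
$$

By Lemma 5, this form has at least $c$ negative eigenvalues on $\mathbb K^n$, and hence at least $d$ on $\mathcal K$. By Proposition 5, the map sending $\Omega\in\mathcal K$ to the projection of $R\Omega^2$ onto $W_0$ has a regular zero $\Omega_0$.

For $(\Omega,\Theta)\in\mathcal K\times\mathcal K^\perp$, the function $\varepsilon^{-2}h(\varepsilon\Omega+\varepsilon^2\Theta)$ extends smoothly to $\varepsilon=0$, where it equals

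$$
\Pi(R\Theta)+\tfrac12\Pi(R\Omega^2).
$$

The first term ranges over the orthogonal complement of $W_0$ in $W$. So this limit has a regular zero $(\Omega_0,\Theta_0)$. By the implicit function theorem, there is a regular zero near it for every small $\varepsilon>0$. This proves the claim.

Now take a neighborhood $\mathcal N$ of $R$ in $V$, and a regular zero $\Omega_*$ of $h$ such that $Re^{\Omega_*}$ lies in the interior of $\mathcal N$. Let $X_\nu\to RR^\top$ in $\mathbb S^n_+$. Along a subsequence, Lemma 1(i) gives unrestricted factors $R_\nu\to R$ of $X_\nu$. By regularity, there are $\Omega_\nu\to\Omega_*$ with $\Pi(R_\nu e^{\Omega_\nu})=O$. Thus infinitely many $X_\nu$ have a factor in $\mathcal N$. It follows that the map $R\mapsto RR^\top$ is open on $V\setminus\{O\}$.

The image of $V\setminus\{O\}$ is therefore open in the connected set $\mathbb S^n_+\setminus\{O\}$. It is also closed there, because $\langle R,R\rangle=\operatorname{tr}(RR^\top)$. Hence $V$ is complete. The same identity then gives openness at $O$, and Proposition 2 finishes the proof. ∎

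**Theorem 3.** *Let $n\notin\{1,2,4,7,8\}$. A subspace $V\subset\mathbb R^{n\times n}$ is faithful if and only if every nonzero matrix in $V^\perp$ is nonsingular. In particular, the least dimension of a faithful subspace is $n^2-\rho(n)$.*

*Proof.* For $n=3,5,6,9,10,11,12$, the values of $\rho(n)$ are $1,1,2,1,2,1,4$. For $n\ge13$, we have $\rho(n)\le2\log_2n+2\le n-3$. So $\rho(n)\le\max\{1,n-3\}$, and sufficiency follows from Propositions 3 and 6.

Conversely, let $V\ne\mathbb R^{n\times n}$ be faithful. Let $U_\nu\to U$ in a Grassmannian, and let $P_\nu$ be the orthogonal projector onto $U_\nu$. The space $V(U_\nu)$ is the kernel of $R\mapsto(I-P_\nu)R$ on $V$, so $\dim V(U_\nu)\le\dim V(U)$ for large $\nu$.

If $R\in V(U)$, then $P_\nu RR^\top P_\nu\to RR^\top$. By Proposition 2, these matrices have factors in $V$ converging to $R$, and such factors lie in $V(U_\nu)$. Applying this to a basis of $V(U)$ gives $\dim V(U_\nu)\ge\dim V(U)$ for large $\nu$.

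Since Grassmannians are connected, $\dim V(U)$ depends only on $\dim U$. As $V$ is exact, Lemma 4 yields $s=n$. The last assertion follows from Proposition 3. ∎

**Remark 3.** By Proposition 6, the restriction $\operatorname{tr}R=0$ is faithful for every $n\ge3$. For odd $n\ge9$, no second linear equation can be added. For $n\le2$, the proof of necessity shows that no proper subspace is faithful. For $n=4,7,8$, the same arguments only show that the largest codimension of a faithful subspace lies in $\{1,\dots,4\}$, $\{1,7\}$ and $\{5,\dots,8\}$, respectively.

## 6 Conclusion

We have studied how far a square factor $R$ can be restricted by linear equations without creating local optima. For SDPs and other convex problems, a symmetric corner of order $\lceil n/2\rceil$ removes about a quarter of the redundant variables. No exact model removes all of them, and one containing the triangular model removes at most half. For general objective functions and $n\ge9$, exactly $\rho(n)$ variables can be removed. These results concern local optima; we make no claim about second-order stationary points or the speed of algorithms.

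It remains to settle the sizes $n=4,7,8$ and to find the best constant for exact models. A natural candidate for the smallest exact enlargement of the triangular model is $\mathbb L^n+\mathbb S^nJ$, whose dimension equals the bound in Theorem 2. We do not know whether it is exact.
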